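\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\mud}{{\mu_{\rm d}}}
\newcommand{\mus}{{\mu_{\rm s}}}
\newcommand{\xid}{{\xi_{\rm d}}}
\newcommand{\xis}{{\xi_{\rm s}}}
\newcommand{\ts}{{\theta_*}}
\newcommand{\cas}{\medskip\noindent$\bullet$\hskip 5pt}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Power-law forgetting in synapses with prescribed turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hidden states of a metaplastic synapse are hard to observe, whereas the ongoing fluctuations of its weight can be recorded. We ask how slowly a binary synapse driven by white noise can forget, when the whole law of these fluctuations is prescribed and the hidden architecture is free. For any stationary law, the best discounted memory is determined, up to the square root of a logarithm, by a mean absolute error in forecasting the weight. For regenerative laws whose cycle lengths and net polarisations have power-law tails of exponent $a>1$, we find all the possible forgetting exponents. With $\ts=\min(1,\,3/2-1/a)$, irreducible Markov synapses with countably many states realise exactly the exponents $\theta>\ts$. No synapse goes below $\ts$, even inside an arbitrary network. When a continuum of hidden states is allowed, $\ts$ itself is reached if and only if $a<2$. For symmetric synapses which are reset at each flip, the bound becomes $a-1/2$, and is attained under an aperiodicity condition. The two cascade models of Mehta and Luck have $a$ equal to the forgetting exponent found by these authors. Other architectures with exactly the same fluctuations therefore have strictly smaller exponents.
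\end{abstract}

\section{Introduction}

Memories can last for decades, although the synapses thought to hold them keep changing. Theory has mostly approached this puzzle through the internal structure of the synapse. A simple switch which learns quickly also forgets quickly~\cite{af}, and this led Fusi, Drew and Abbott~\cite{fda} to endow it with a cascade of hidden states. Mehta and Luck~\cite{ml} analysed two infinitely deep cascades with different architectures. By scaling arguments and numerical work, they found that both forget as a power law, with the same exponent
\begin{equation}
\theta=1+\xid/\xis .
\label{mlexp}
\end{equation}
Here $\xid$ and $\xis$ are the depths over which the transition rates and the stationary occupations decay. Later, Lahiri and Ganguli~\cite{lg} bounded the memory of every finite architecture in terms of its number of states, and Benna and Fusi~\cite{bf} designed synapses which approach the limiting decay $t^{-1/2}$.

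Experiments give access to neither the architecture nor the number of states. What they do measure is turnover. The lifetime of hippocampal spines has been compared with that of hippocampal memories~\cite{afs}, and the survival of cortical spines has been fitted by a power law~\cite{lyr}. Particular models show that information can survive such turnover~\cite{fwt}. This raises a general question: if everything is known about the fluctuations of the weight, and nothing about the hidden states, which forgetting curves are possible? Its answer also tells how far a law such as~\eqref{mlexp} can be independent of the architecture.

We address this question for stationary binary synapses under white-noise input. Our main result concerns weights which fluctuate in independent cycles, whose lengths and net polarisations have tails of order $t^{-a}$, with $a>1$. The infimum of the forgetting exponent over all architectures is then
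\begin{equation}
\ts=\min\left(1,\ \frac32-\frac1a\right),
\label{tstar}
\end{equation}
and every larger exponent occurs. The models of~\cite{ml} belong to this class, with $a=1+\xid/\xis$.

The closest earlier results are the fluctuation-response inequalities of non-equilibrium physics~\cite{ds,dechant,vvbs}, which bound a linear response by a variance or a power spectrum. For $1<a<2$, the variance only gives $\theta\ge a/2$, which is strictly weaker than~\eqref{tstar}. Our upper bounds on memory use lower moments, as in Barankin's form of the Cram\'er-Rao inequality~\cite{barankin}. Most of the work goes into the converse, namely building synapses which reach the bound while reproducing the prescribed law exactly. This is a stationary problem of causal transport~\cite{bblz}. To our knowledge it has not been considered before.

The paper is organised as follows. Section~\ref{models} defines the classes of synapses, and Section~\ref{default} describes their default fluctuations. Section~\ref{frontier} gives a two-sided bound on memory, valid for any stationary law. Section~\ref{power} contains the main theorem. Section~\ref{reset} treats synapses which lose their hidden state at each flip, and Section~\ref{discussion} discusses the results. Appendix~A derives the turnover exponent of the two cascade models, and Appendix~B a moment estimate.

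\section{The models}
\label{models}

At each integer time, a synapse receives an input $\eps(t)=\pm1$ (potentiation or depression), and then displays a weight $w(t)=\pm1$. We consider three classes.

\cas
A \emph{synapse} is any stationary process $(\eps(t),w(t))_{t\in\mathbb Z}$ such that $\eps(t)$ is a fair sign, independent of $(\eps(s),w(s))_{s<t}$. The hidden mechanism is arbitrary, and may include a whole network with its other inputs. Conversely, any such process can be run forward in time, by drawing $w(t)$ from its conditional law given $\eps(t)$ and the past.

\cas
A \emph{Markov synapse} has a state $X(t)$ in a countable set, and $w(t)$ is a function of $X(t)$. The state is updated by one of two transition matrices, according to $\eps(t)$. The average of these matrices is assumed irreducible and positive recurrent.

\cas
A \emph{resetting synapse} is symmetric, and starts afresh at each flip. Having flipped to the sign $\sigma$ at time $s$, it reads $x_n=\sigma\eps(s+n)$ for $n\ge1$, and flips again at time $s+\tau$. The dwell time $\tau\ge1$ is a randomised stopping time of $(x_n)$ with finite mean. The same rule is used after each flip, with fresh randomness.

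\medskip
The \emph{default law} of a synapse is the law of the whole trajectory $(w(t))$, the inputs being unobserved. With $\bar w=\E w(0)$, the \emph{forgetting curve} is the mean response to a single potentiating input:
\begin{equation}
D(t)=\E[w(t)\mid\eps(0)=+1]-\bar w=\E[\eps(0)w(t)].
\end{equation}
It vanishes for $t<0$. We write $f\lesssim g$ if $f\le Cg$ for all large values of the argument, and $f\asymp g$ if also $g\lesssim f$. The synapse has \emph{forgetting exponent} $\theta$ if $D(t)\asymp t^{-\theta}$.

The two models of~\cite{ml} are Markov synapses whose state consists of the weight and a level $n\ge0$. An input which agrees with the weight moves $n$ to $n+1$ with probability $\gamma\e^{-n\mud}$. An opposing input either moves $n\ge1$ to $n-1$, with probability $\alpha\e^{-(n-1)\mud}$, or flips the weight, with probability $\beta\e^{-n\mud}$. In Model~I a flip leads to level $0$, so that this model is resetting. In Model~II a flip preserves the level. We take $\alpha\ge0$ and $\beta,\gamma,\mud>0$, and assume that
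\begin{equation}
\gamma=\alpha\e^{-\mus}+\frac{\beta'}{\e^{\mus+\mud}-1}
\label{static}
\end{equation}
for some $\mus>0$, where $\beta'=\beta$ in Model~I and $\beta'=0$ in Model~II. Level $n$ then has a stationary occupation proportional to $\e^{-n\mus}$. The lengths in~\eqref{mlexp} are $\xis=1/\mus$ and $\xid=1/\mud$.

We shall use two standard facts on fair signs (see e.g.~\cite{od}). The first is Khintchine's inequality,
\begin{equation}
\Big\|\sum_tc_t\eps(t)\Big\|_q\le\Big((q-1)\sum_tc_t^2\Big)^{1/2}\qquad(q\ge2),
\label{khin}
\end{equation}
where $\|A\|_q=(\E|A|^q)^{1/q}$. The second concerns the majority of $n$ inputs, ties being broken by a coin or counted as zero. Its product with any one of these inputs has mean
\begin{equation}
\kappa_n=\frac1n\,\E|\eps(1)+\dots+\eps(n)|,\qquad(3n)^{-1/2}\le\kappa_n\le n^{-1/2}.
\label{kappa}
\end{equation}

\section{Default state and turnover}
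\label{default}

\subsection{The turnover exponent}

A default law is \emph{regenerative} if it is the stationary concatenation of independent and identically distributed (iid) finite words, called cycles, with finite mean length. Let $\tau$ be the length of a cycle, and $Y$ the sum of $w-\bar w$ over it, so that $\E Y=0$ and $|Y|\le2\tau$. We say that the law has \emph{turnover exponent} $a>1$ if
\begin{equation}
\P(\tau>t)\lesssim t^{-a},\qquad\P(|Y|>t)\gtrsim t^{-a}.
\label{turn}
\end{equation}
No symmetry between the two weights is assumed. The simplest example is a weight which alternates between $+1$ and $-1$, with iid dwell times whose tail is of order $t^{-a}$. A cycle then consists of two successive dwell periods.

\begin{proposition}
\label{prop}
The default laws of Models~I and~II are regenerative, with turnover exponent $a=1+\xid/\xis$. The dwell time of Model~I has a tail of order $t^{-a}$, and takes each of the values $1$ and $2$ with positive probability.
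\end{proposition}

The proof is given in Appendix~A. Equation~\eqref{mlexp} thus says that $\theta=a$, which is a relation between two observable quantities.

\subsection{Hidden signs}

Every law satisfying~\eqref{turn} contains independent fair signs, some of which control long stretches of the trajectory. Our synapses will store their memories in these signs.

\begin{lemma}
\label{cells}
A regenerative law with turnover exponent $a$ is also the stationary concatenation of iid words, called cells, of the form
\[
v(u)+\sigma\phi(u)\qquad(0\le u<\ell).
\]
Here $\sigma$ is a fair sign, independent of the frame $(\ell,v,\phi)$. Moreover $|\phi|\le1$, $Z=\sum_u\phi(u)\ge0$, and
\begin{equation}
\P(\ell>t)\lesssim t^{-a},\qquad\P(Z>t)\gtrsim t^{-a}.
\label{celltails}
\end{equation}
\end{lemma}

\begin{proof}
Draw a cycle $\mathcal C$, of length $\tau$. Then draw independent cycles until their total length reaches or exceeds $\tau$. Let $M\le\tau$ be their number, and $\mathcal C'$ their concatenation. The cell is $\mathcal C$ or $\mathcal C'$, according to a fair coin. In both cases it is a sequence of iid cycles cut at a randomised stopping time. A concatenation of independent cells is therefore a concatenation of iid cycles. The stationary versions agree too, since each is the Ces\`aro limit of the shifts of the one-sided concatenation.

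If $\mathcal C$ and $\mathcal C'$ have equal lengths, set $v=(\mathcal C+\mathcal C')/2$ and $\phi=\pm(\mathcal C-\mathcal C')/2$, with the sign which makes $Z\ge0$. The coin then provides $\sigma$. Otherwise, let $v$ be the cell itself, $\phi=0$, and $\sigma$ a fresh sign.

The last cycle of $\mathcal C'$ is longer than $t$ with probability at most $\sum_i\P(M\ge i)\P(\tau>t)\le\E\tau\,\P(\tau>t)$. This gives the first bound in~\eqref{celltails}.

For a large constant $K$, the event $\{|Y|>t,\ \tau\le Kt\}$ for the cycle $\mathcal C$ has probability $\gtrsim t^{-a}$, and implies $\tau\ge t/2$. Condition on such a cycle. Its length is a multiple of the span of the law of $\tau$. By the renewal theorem~\cite{feller}, $\mathcal C'$ has exactly the same length with probability bounded away from zero. By the strong law of large numbers and $M\le Kt$, the sum of $w-\bar w$ over $\mathcal C'$ is at most $t/2$ in modulus with probability tending to one. When both events occur, $Z>t/4$.
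\end{proof}

It is convenient to sort the cells by size. Attach to each frame the rank
\[
V=\P(Z'>Z\mid Z)+U\,\P(Z'=Z\mid Z),
\]
where $Z'$ is an independent copy of $Z$, and $U$ is an independent uniform variable on $[0,1]$. Then $V$ is uniform on $[0,1]$. We say that a cell has \emph{size} $n$ if $1/(2n)<V\le1/n$ and $\ell\le C_1n^{1/a}$, and we denote the probability of this event by $\pi_n$. By~\eqref{celltails}, there are positive constants $c_1$, $C_1$ and $n_0$ such that, for $n\ge n_0$,
\begin{equation}
\frac1{4n}\le\pi_n\le\frac1{2n},\qquad
c_1n^{1/a}\le Z\le\ell\le C_1n^{1/a}\quad\hbox{for cells of size }n.
\label{size}
\end{equation}
Sizes which are distinct powers of $2$ are mutually exclusive.

\section{Fluctuations and the memory frontier}
\label{frontier}

In this section the default law is an arbitrary stationary law. Memory on the timescale $1/(1-z)$ is measured by the discounted area under the forgetting curve. Its best value is
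\begin{equation}
F(z)=\sup\sum_{t\ge0}z^tD(t)\qquad(0<z<1),
\end{equation}
the supremum being over all synapses with the given default law. Let $\FF_t$ be the $\sigma$-field generated by the weights up to time $t$. We introduce the discounted future weight and the error made in forecasting it:
\begin{equation}
G_s=\sum_{t\ge0}z^tw(s+t),\qquad R=G_0-\E[G_0\mid\FF_{-1}],\qquad\Delta_p=\|R\|_p.
\end{equation}
The numbers $\Delta_p$ depend only on $z$ and on the default law.

\begin{theorem}
\label{thfront}
For every stationary default law, $0<z<1$ and $1<p\le2$,
\begin{equation}
\frac1{50}\sqrt{1-z}\;\Delta_1\le F(z)\le\sqrt{\frac{1-z^2}{p-1}}\;\Delta_p.
\label{two}
\end{equation}
If $\Delta_1>0$, we also have
\begin{equation}
F(z)\le4\sqrt{1-z}\;\Delta_1\left(1+\ln\frac2{(1-z)\Delta_1}\right)^{1/2}.
\label{twolog}
\end{equation}
\end{theorem}

The relevant measure of fluctuations is therefore the first moment of the forecast error. For intermittent processes, this can be smaller than its standard deviation by a power of the timescale.

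\begin{proof}
\emph{Upper bounds.} The variable $A=\sum_{t\ge0}z^t\eps(t)$ is centred and independent of $\FF_{-1}$. Hence
\[
\E[AR]=\E[AG_0]=\sum_{0\le r\le s}z^{r+s}D(s-r)=\frac1{1-z^2}\sum_{t\ge0}z^tD(t).
\]
H\"older's inequality and~\eqref{khin}, with $q=p/(p-1)$, give the upper bound in~\eqref{two}. Since $|R|\le2/(1-z)$, we have $\Delta_p\le\Delta_1K^{1/q}$, where $K=2/((1-z)\Delta_1)\ge1$. The choice $q=2+\ln K$ gives~\eqref{twolog}.

\emph{Lower bound.} We draw the weights first, and then produce inputs which announce their future while looking like white noise. The idea is similar to that of the inconspicuous insider of Kyle~\cite{kyle}.

Choose an odd integer $T$ with $1\le T(1-z)\le3$, and set
\[
R_j=\E[G_{jT}\mid\FF_{jT+T-1}]-\E[G_{jT}\mid\FF_{jT-1}]\qquad(j\in\mathbb Z).
\]
These variables have a common law, and $R=\sum_{j\ge0}z^{jT}R_j$. Thus $\E|R_0|\ge(1-z^T)\Delta_1$. Let $m_j$ be the lowest conditional median of $R_j$ given $\FF_{jT-1}$. Let $\sigma_j=\sgn(R_j-m_j)$, where ties are broken with independent randomness so that $\sigma_j$ is exactly fair given $\FF_{jT-1}$. As $R_0$ is conditionally centred, $\E|m_0|\le\E|R_0-m_0|$, and so
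\begin{equation}
\E[\sigma_0G_0]=\E[\sigma_0R_0]=\E|R_0-m_0|\ge\tfrac12(1-z^T)\Delta_1.
\label{gain}
\end{equation}

Now draw the inputs at times $jT-T+1,\dots,jT$ uniformly among the strings with majority $\sigma_j$. Condition on $\FF_{jT-1}$ and on the auxiliary randomness used for indices smaller than $j$. This fixes all the earlier blocks of inputs, and leaves the $j$th block uniform on $\{\pm1\}^T$. Each input is therefore fair and independent of all earlier inputs and weights. A time shift, uniform on $\{0,\dots,T-1\}$, makes the pair stationary. We obtain a synapse with the prescribed default law.

Before the shift, for $0\le r<T$, the input $\eps(-r)$ is independent of $\FF_{-1}$, and its mean given the weights and $\sigma_0$ is $\kappa_T\sigma_0$. By~\eqref{kappa} and~\eqref{gain},
\[
\sum_{t\ge0}z^tD(t)=\frac{\kappa_T}T\sum_{r=0}^{T-1}z^r\,\E[\sigma_0G_0]
\ge\frac{(1-z^T)^2\,\Delta_1}{2\sqrt3\,T^{3/2}(1-z)}
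\ge\frac{(1-1/\e)^2}{18}\sqrt{1-z}\;\Delta_1.
\]
The last constant exceeds $1/50$.
\end{proof}

\section{Response to a single input: power-law forgetting}
\label{power}

Theorem~\ref{thfront} uses a different synapse for each timescale. We now ask what a single synapse can do on all timescales at once.

\begin{theorem}
\label{main}
Fix a regenerative default law with turnover exponent $a>1$, and let $\ts=\min(1,\,3/2-1/a)$. The synapses with this default law have the following properties.
\begin{enumerate}
\item[(i)] For $T\ge2$, and with a constant $C$ depending only on the law,
\begin{equation}
\left|\sum_{t=0}^{T-1}\left(1-\frac tT\right)D(t)\right|\le C\times
\begin{cases}T^{1/a-1/2}&(a<2),\\ \sqrt{\ln T}&(a=2),\\ 1&(a>2).\end{cases}
\label{sumrule}
\end{equation}
\item[(ii)] The set of forgetting exponents of Markov synapses is exactly $(\ts,\infty)$.
\item[(iii)] The set of forgetting exponents of all synapses is $[\ts,\infty)$ if $a<2$, and $(1,\infty)$ if $a\ge2$. For $a<2$, there is a synapse for which $t^{\ts}D(t)$ has a positive limit.
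\item[(iv)] Let $a\ne2$, and let $f\ge0$ be non-increasing. Some synapse has $D\gtrsim f$ if and only if $f(t)\lesssim t^{-\ts}$ (for $a<2$), or $\sum_tf(t)<\infty$ (for $a>2$).
\end{enumerate}
\end{theorem}

The exponent $3/2-1/a$ can be guessed as follows. A window of length $T$ typically contains a cell of length $T^{1/a}$. Its sign can record the majority of $T$ inputs, and so have a correlation $T^{-1/2}$ with each of them. It is displayed during a fraction $T^{1/a-1}$ of the window. The product of these factors is $T^{1/a-3/2}$. The rest of this section is devoted to the proof.

\subsection{The universal bound}
\label{univ}

Let $S_T=\sum_{t=0}^{T-1}\eps(t)$ and $W_T=\sum_{t=0}^{T-1}(w(t)-\bar w)$. Fix $1<p<\min(a,2)$, and let $q=p/(p-1)$. It is shown in Appendix~B that
\begin{equation}
\|W_T\|_p\lesssim
\begin{cases}T^{1/a}&(a<2),\\ \sqrt{T\ln T}&(a=2),\\ \sqrt T&(a>2).\end{cases}
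\label{moment}
\end{equation}
Stationarity gives $\E[S_TW_T]=\sum_{t<T}(T-t)D(t)$, whereas~\eqref{khin} gives $|\E[S_TW_T]|\le\sqrt{(q-1)T}\,\|W_T\|_p$. This proves~(i).

If $D\gtrsim f\ge0$, the sum in~\eqref{sumrule} is at least $c\sum_{t\le T/2}f(t)-O(1)$, with $c>0$. The conditions in~(iv) are therefore necessary. For the same reason, any forgetting exponent obeys $\theta\ge\ts$ if $a<2$, and $\theta>1$ if $a\ge2$.

\subsection{A continuum of exponents}
\label{cont}

We build Markov synapses which operate in independent epochs. At the start of an epoch, the synapse draws an integer $n\ge n_0$ with probability $\omega_n$, and $2n$ independent frames. It then displays the corresponding cells in order. We require $\sum n\omega_n<\infty$, so that the mean length $\bar T$ of an epoch is finite. The signs of some of the last $n$ cells are computed from inputs of the current epoch, by one of the two rules below. All the other signs are fresh coins.

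Under either rule, the signs are independent and fair given the frames and the epochs. By Lemma~\ref{cells}, the default law is the prescribed one. The state consists of the frames of the epoch, the list of selected cells, the current position, and the inputs and signs seen so far in the epoch. It ranges over a countable set, and the chain starts afresh with each epoch. We thus have a Markov synapse.

\cas
\emph{Majority rule: $\theta>3/2-1/a$.}
Take $\omega_n\propto n^{-\theta-1/2-1/a}$, for which $\sum n\omega_n<\infty$. Among the last $n$ cells, select the first one of size $n$. By~\eqref{size}, there is one with probability at least $1-\e^{-1/4}$. If it starts at time $s$, its sign is the majority of $\eps(s-n+1),\dots,\eps(s)$, with ties broken by a coin. Let $\phi_n$ be the function $\phi$ of the selected cell, or zero if there is none. Then
\[
D(t)=\frac1{\bar T}\sum_n\omega_n\kappa_n\,\E\sum_{u:\ 0\le t-u<n}\phi_n(u).
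\]
The $n$th term is $O(n^{-\theta-1})$, uniformly in $t$, and vanishes for $n\le t-C_1t^{1/a}$. For $t<n\le(t/C_1)^a$, the inner sum covers the whole cell, so that the term is positive and of order $n^{-\theta-1}$. These terms add up to a quantity of order $t^{-\theta}$. The remaining ones contribute $O(t^{1/a-\theta-1}+t^{-a\theta})=o(t^{-\theta})$. Hence $D(t)\asymp t^{-\theta}$.

\cas
\emph{Delay rule: $\theta>1$.}
Choose $\ell_0$ such that $\E[Z;\,\ell\le\ell_0]>0$. Among the last $n$ cells, select all those with $\ell\le\ell_0$. A selected cell starting at time $s$ takes the sign $\eps(s-n)$. With $\nu_n=n\omega_n$, we have for large $t$
\[
D(t)=\frac1{\bar T}\sum_{u<\ell_0}\nu_{t-u}\,\E[\phi(u);\,u<\ell\le\ell_0].
\]
The expectations have a positive sum. Taking $\nu_n\propto n^{-\theta}$ gives $D(t)\asymp t^{-\theta}$. If $f\ge0$ is summable and non-zero, take instead $\nu_n\propto\sum_if(i)\e^{-\delta|n-i|}$. Successive values of $\nu_n$ differ by a factor at most $\e^\delta$. For small $\delta>0$, this gives $D(t)\gtrsim\nu_t\gtrsim f(t)$.

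\medskip
Every $\theta>\ts$ is thus realised by a Markov synapse, and~(iv) is proved for $a>2$.

\subsection{The marginal exponent}
\label{marginal}

Let $a<2$. The majority rule fails at $\theta=\ts$, where $\bar T$ diverges. All timescales have to be served simultaneously, by the same inputs, although the signs must remain exactly independent. We achieve this with the Haar coefficients of a Brownian motion, as in the L\'evy-Ciesielski construction. The synapse has three ingredients.

\cas
\emph{A Brownian motion.} Set $B(t)-B(t-1)=\eps(t)|N_t|$, where the $N_t$ are independent standard Gaussians, and interpolate with independent Brownian bridges. The increments of $B$ are those of a two-sided Brownian motion. Up to an integer time $t$, they involve no input later than $t$.

\cas
\emph{A grid.} Let $\zeta$ be uniform on $[0,1]$, and $L_k=2^{k+\zeta}$ for $k\ge k_0$, with $k_0$ large. Cut the real line into intervals of length $L_{k_0}$, with a uniform offset. Obtain generation $k+1$ by pairing neighbouring intervals of generation $k$, in one of the two possible ways, chosen by a fair coin. Given $\zeta$, the law of the grid is translation invariant. For a grid interval $I$ of length $L$, let $h_I$ equal $L^{-1/2}$ on its later half, $-L^{-1/2}$ on its earlier half, and zero elsewhere. These functions are orthonormal. Given the grid, the signs
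\[
\sigma_I=\sgn\int h_I\,\dd B
\]
are therefore independent and fair.

\cas
\emph{Active cells.} Draw a stationary sequence of frames with their ranks, independently of the above. Call a cell of size $2^k$ isolated if none of the $2^{k+1}$ preceding cells has this size. By~\eqref{size}, the mean amount of $Z$ carried by such cells per unit time is
\[
\lambda_k=(1-\pi_{2^k})^{2^{k+1}}\,\frac{\E[Z;\ \hbox{size }2^k]}{\E\ell}\gtrsim2^{k(1/a-1)}.
\]
Declare each of them active, independently, with probability $\delta L_k^{1/a-1}/\lambda_k$. This is at most $1$ for all $k\ge k_0$, if $\delta>0$ is small enough.

\medskip
An active cell of size $2^k$ starting at time $s$ takes the sign $\sigma_I$, where $I$ is the last interval of generation $k$ completed by time $s$. All other signs are fresh coins. Two active cells of size $2^k$ start more than $2^{k+1}\ge L_k$ steps apart, so no interval is used twice. The signs are thus independent and fair given the frames, and the default law is the prescribed one. The construction is stationary, and $w(t)$ involves no input later than $t$. It therefore defines a synapse.

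We now compute its forgetting curve. Fix $\zeta$, and consider an active cell of size $2^k$ starting at $s$, with $L=L_k$. Its interval is $[s-(x+1)L,\,s-xL]$, with $x$ uniform on $[0,1]$. Let $\eta$ equal $1$ on $(0,\frac12)$, $-1$ on $(\frac12,1)$, and zero elsewhere. By Sheppard's formula, the signs of two jointly Gaussian centred variables with correlation $r$ have correlation $(2/\pi)\arcsin r$. The correlation between the sign of the cell and $\eps(s-m)$ is therefore
\begin{align*}
K_L(m)&=\frac2\pi\int_0^1\arcsin\left(L^{-1/2}\int_m^{m+1}\eta(y/L-x)\,\dd y\right)\dd x\\
&=\frac2\pi L^{-1/2}\big(\psi(m/L)+O(1/L)\big),
\end{align*}
where
\[
\psi(y)=\Lambda(y)-\Lambda(y-1),\qquad\Lambda(y)=\max(0,\min(y,1-y)).
\]
The function $\psi$ is Lipschitz and supported by $[0,2]$, and $K_L(m)=0$ unless $0\le m<2L$. By~\eqref{size}, $\ell^2/L=O(ZL^{1/a-1})$, so that
\[
\sum_{u<\ell}\phi(u)K_L(t-u)=\frac2\pi L^{-1/2}Z\big(\psi(t/L)+O(L^{1/a-1})\big).
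\]
The left-hand side vanishes for $t>3L$, since $\ell\le L$ when $k_0$ is large.

The weight $w(t)$ depends on the inputs only through the sign of the cell which covers $t$, and it does so linearly. Active cells of size $2^k$ carry a mean amount $\delta L_k^{1/a-1}$ of $Z$ per unit time. Finally, the average over $\zeta$ turns the sum over $k$ into an integral with measure $\dd L/(L\ln2)$. For large $t$, we obtain
\begin{align*}
D(t)&=\frac{2\delta}{\pi\ln2}\int_{t/3}^\infty L^{-\ts}\big(\psi(t/L)+O(L^{1/a-1})\big)\frac{\dd L}L\\
&=\frac{2\delta}{\pi\ln2}\;t^{-\ts}\int_0^1\Lambda(y)\left(y^{\ts-1}-(1+y)^{\ts-1}\right)\dd y+O\big(t^{-\ts-1+1/a}\big).
\end{align*}
The last integral is positive because $\ts<1$. This completes the proofs of~(iii) and~(iv).

\subsection{Markov synapses miss the marginal exponent}

To finish the proof of~(ii), consider a Markov synapse with $a<2$. We first show, by an argument in the manner of Eagleson~\cite{eagleson}, that
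\[
H_n=n^{-1/a}\,\E[W_n\mid X(-1)]
\]
tends to zero. Fix a state, and let $\chi(t)$ be the centred indicator that $X(t)$ is this state. Shifting the window of $W_n$ by $j$ steps changes it by at most $2j$. Stationarity thus gives, for every $J$,
\[
|\E[W_n\chi(-1)]|\le2J+\|W_n\|_p\,\Big\|\frac1J\sum_{j=0}^{J-1}\chi(j-1)\Big\|_q.
\]
The last norm tends to zero as $J\to\infty$, by the ergodic theorem. Together with~\eqref{moment}, this shows that $H_n\to0$ in each state. As $\|H_n\|_p$ is bounded, $\|H_n\|_{p'}\to0$ for $1<p'<p$.

Now cut a window of length $T=Kn$ into $K$ equal blocks, and expand $\E[S_TW_T]$ accordingly. Each of the $K$ diagonal terms is $O(n^{1/2+1/a})$. The terms where the inputs come after the weights vanish. In the others, we condition on the state just before the block of weights. The Markov property, H\"older's inequality and~\eqref{khin} bound each of them by a constant times $n^{1/2+1/a}\|H_n\|_{p'}$. Hence
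\[
\limsup_{n\to\infty}\frac{|\E[S_{Kn}W_{Kn}]|}{(Kn)^{1/2+1/a}}\le CK^{1/2-1/a},
\]
which is arbitrarily small for large $K$. If $D(t)\gtrsim t^{-\ts}$, the left-hand side would have a positive lower bound independent of $K$. This contradiction completes the proof of Theorem~\ref{main}.\qed

\section{Forgetting in resetting synapses}
\label{reset}

The synapses built above carry information across many flips. Whether this is possible is precisely what distinguishes Model~II from Model~I. The next result gives the cost of forbidding it. In this section $\tau$ is the dwell time, $\rho(t)=\P(\tau=t)$ and $Q(t)=\P(\tau>t)$. Prescribing the default law amounts to prescribing $\rho$.

\begin{theorem}
\label{threset}
Suppose that $Q(t)\asymp t^{-a}$ with $a>1$. No resetting synapse with this dwell-time law has a forgetting exponent smaller than $a-1/2$. If $\rho$ is positive at two consecutive integers, some resetting synapse with this law has forgetting exponent $a-1/2$.
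\end{theorem}

Since $a+1/a>2$, we have $a-1/2>\ts$. Resetting thus always worsens the best exponent. The problem is one of optimal stopping with a prescribed law, of the kind studied for Brownian motion in~\cite{bees}. Here, however, all lags have to be controlled by the same stopping rule.

\subsection{A renewal identity}

Let $y(n)=\pm1$ be the weight $n$ steps after a flip, relative to its value at the flip. Set $E(n)=1+\E y(n)$ for $n\ge0$, and $E(n)=0$ for $n<0$. Given $\tau$ and $x_1,\dots,x_\tau$, the mean of $y(n)$ is $1-E(n-\tau)$. Averaging gives $E+\rho*E=2$ on $n\ge0$, where $*$ denotes convolution.

Decompose according to the time $-s$ of the last flip strictly before time $0$. As $\E[x_s;\,\tau\ge s]=0$, we get
\[
D(t)=\frac1{\E\tau}\sum_{s\ge1}\E[x_s\,y(s+t);\,\tau\ge s]
=-\frac1{\E\tau}\sum_{s\ge1}\E[x_s\,E(s+t-\tau);\,\tau\ge s].
\]
The sums converge absolutely, and the last expression also vanishes for $t<0$. It follows that, for $t\ge0$,
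\begin{equation}
D(t)+(\rho*D)(t)=\frac{2g(t)}{\E\tau},\qquad g(t)=\sum_{s\ge1}\E[x_s;\,\tau>s+t].
\label{renew}
\end{equation}

\subsection{The bound}

Fix $n$, and let $b_s=\E[x_s\mid\tau>n]$. We use a conditional form of the level-one inequality~\cite{od}. For $0\le m<n$, the event $\{\tau>m\}$ is independent of the later inputs. With sums over $m<s\le n$, Jensen's inequality gives
\[
\e^{\sum b_s^2}\le\E\big[\e^{\sum b_sx_s}\mid\tau>n\big]\le\frac{Q(m)}{Q(n)}\,\e^{\sum b_s^2/2},
\]
that is,
\begin{equation}
\sum_{m<s\le n}b_s^2\le2\ln\frac{Q(m)}{Q(n)}.
\label{level}
\end{equation}
By the Cauchy-Schwarz inequality, the sum of $|b_s|$ over any $T$ indices in $(n/2,n]$ is $O(\sqrt T)$. Applying the same argument to each dyadic range of $s$ gives
\[
\sum_{s\le n}|b_s|\le C\sum_{2^j\le n}2^{j/2}\big(1+\ln(n/2^j)\big)^{1/2}=O(\sqrt n).
\]
We now group the terms of $g$ according to $n=s+t$, and use the first estimate for $n\ge4T$ and the second for $n<4T$. This yields
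\[
\sum_{T\le t<2T}|g(t)|\lesssim\sqrt T\sum_{n>T}Q(n)\lesssim T^{3/2-a}.
\]
If $D(t)\ge0$ for $t\ge t_0$, the sum of $\rho*D$ over $[T,2T)$ is at least $-t_0Q(T-t_0)$. Then~\eqref{renew} gives $\sum_{T\le t<2T}D(t)\lesssim T^{3/2-a}$, which proves the first assertion.

\subsection{A synapse which attains the bound}

Choose an integer $K$ so large that the ages $n_k=K^k$ satisfy $r_k=Q(n_{k+1})/Q(n_k)\le1/2$ for all $k\ge0$. Set $M_0=0$. For $k\ge1$, let $M_k$ be the majority of the $x_s$ over $J_k=(n_{k-1},n_k]$, with ties counted as zero.

The synapse flips at age $1$ with probability $\rho(1)$. If it has not flipped by age $n_k$, it commits itself to $\tau>n_{k+1}$ with probability $r_k(1+M_k)$. Otherwise it draws $\tau$ from $\rho$ conditioned on $(n_k,n_{k+1}]$. For $n_k\le n\le n_{k+1}$, this gives
\[
\P(\tau>n\mid x)=\left(Q(n)+M_k\,Q(n_{k+1})\frac{Q(n_k)-Q(n)}{Q(n_k)-Q(n_{k+1})}\right)\prod_{j<k}(1+M_j).
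\]
The $M_k$ are independent and centred, so $\tau$ has the law $\rho$. The same formula shows that $\E[x_1;\,\tau>n]=0$, and that $\E[x_s;\,\tau>n]$ has a common value $d_k(n)$ for all $s\in J_k$. It satisfies
\[
0\le d_k(n)\le\kappa_{|J_k|}\,Q(n),
\]
with equality on the right for $n\ge n_{k+1}$. Here $\kappa_{|J_k|}\asymp n_k^{-1/2}$.

Consequently $g(t)\lesssim\sum_ss^{-1/2}(s+t)^{-a}\lesssim t^{1/2-a}$. The single block with $n_{k+1}\le t<n_{k+2}$ gives a matching lower bound. Moreover the sums over the blocks telescope:
\[
g(t+1)-g(t)=\sum_{k\ge1}\big(d_k(n_k+t+1)-d_k(n_{k-1}+t+1)\big)=O(t^{-a}).
\]
Hence $g(t-j)/g(t)\to1$ for each fixed $j$.

It remains to invert~\eqref{renew}. The function $1+\E z^\tau$ has no zero in $|z|\le1$, because $z^\tau=-1$ cannot hold for two consecutive values of $\tau$. Also $\sum(1+t)^{a-1/2}\rho(t)<\infty$. By the Wiener-Gelfand theorem~\cite{grs}, these two facts imply that $1/(1+\E z^\tau)=\sum u_jz^j$ with $\sum(1+j)^{a-1/2}|u_j|<\infty$. Note that $\sum u_j=1/2$, and that $g(t-j)/g(t)\le C(1+j)^{a-1/2}$ for $0\le j\le t$ and large $t$. Dominated convergence gives
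\[
\frac{D(t)}{g(t)}=\frac2{\E\tau}\sum_{j=0}^tu_j\,\frac{g(t-j)}{g(t)}\longrightarrow\frac1{\E\tau}.
\]
Thus $D(t)\asymp t^{1/2-a}$, and Theorem~\ref{threset} is proved.\qed

\section{Discussion}
\label{discussion}

For regenerative fluctuations obeying~\eqref{turn}, turnover does not determine the forgetting exponent, but it determines exactly the range of its possible values. For the default laws of the models of~\cite{ml}, Proposition~\ref{prop} leads to the following comparison.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Architecture&Forgetting exponent\\
\hline
Cascades, as found in~\cite{ml}&$1+\xid/\xis$\\
Best resetting synapse (law of Model~I)&$\frac12+\xid/\xis$\\
Infimum over all synapses (either law)&$\min\big(1,\ \frac12+\xid/(\xis+\xid)\big)$\\
\hline
\end{tabular}
\end{center}

\noindent
With the choice $\xis=\xid$ made in~\cite{ml}, these values are $2$, $3/2$ and $1$. No recording of the weight alone, however long, can tell apart synapses with the same default law. For $a=1.4$, which is close to the survival exponent fitted to cortical spines over a limited range of times~\cite{lyr}, the three values are $1.4$, $0.9$ and about $0.79$.

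The bounds apply to networks. Consider $N$ binary synapses, coupled in any way, in a stationary state under independent uniformly random patterns. Each of them is a synapse in the sense of Section~\ref{models}. The overlap of the weights with an unseen pattern has standard deviation $\sqrt N$, so that the signal-to-noise ratio of a stored pattern is $N^{-1/2}\sum_iD_i(t)$. Suppose that the synapses share a regenerative default law with $1<a<2$. By~\eqref{sumrule}, this ratio can exceed $1$ at all ages up to $T$ only if
\begin{equation}
T\lesssim N^{a/(3a-2)}.
\end{equation}
Independent copies of the synapse of Section~\ref{marginal} keep it above $1$ from a fixed age up to an age of this order. At fixed turnover, coupling therefore cannot improve the scaling of the memory lifetime. The exponent of $N$ approaches the value $1$ of~\cite{bf} only as $a\to1$.

The value of $\ts$ cannot be read from the decay of correlations. For $1<a<2$, a weight alternating with dwell times of tail exponent $a$ has $\E W_T^2\asymp T^{3-a}$. Now take the Brownian motion of Section~\ref{marginal}, and let $w(t)$ be the sign of $\sum_{s\ge0}(1+s)^{-a/2}(B(t-s)-B(t-s-1))$. By Sheppard's formula, this synapse has correlations of order $t^{1-a}$, hence the same growth of $\E W_T^2$, and yet its forgetting exponent is $a/2<\ts$. In the first case the variance comes from rare long episodes, and Theorem~\ref{thfront} shows that these are of little use for storage.

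Our results have several limitations. They assume white-noise input, and refer to the fluctuations observed under that input. The optimal synapses are benchmarks, with no claim to biological realism. Theorem~\ref{thfront} leaves a logarithmic gap for general laws, and we have not determined the best logarithmic correction at $a=2$. It would be of particular interest to know how the exponent~\eqref{tstar} changes when the inputs themselves have long-range correlations.

\appendix

\section{Turnover in the two cascade models}

We prove Proposition~\ref{prop}. Set $a=1+\mus/\mud$ and $x=\e^{\mus+\mud}=\e^{a\mud}$. Call a \emph{round} the period from one visit to level $0$ until just before the next. Rounds are iid up to a global sign.

Under white noise, the level changes from $k\ge1$ with probability $\frac12\Sigma\e^{-k\mud}$ per step, where $\Sigma=\gamma+\alpha\e^\mud+\beta'$. The change is a move to $k+1$, a move to $k-1$, or a reset, with probabilities proportional to $\gamma$, $\alpha\e^\mud$ and $\beta'$. The probability $h(k)$ of reaching level $n$ before the round ends therefore obeys
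\[
\gamma h(k+1)+\alpha\e^\mud h(k-1)=\Sigma h(k),\qquad h(0)=0,\quad h(n)=1.
\]
By~\eqref{static}, the characteristic roots are $x>1$ and $y=\alpha\e^{-\mus}/\gamma\in[0,1]$. Hence $h(1)=(x-y)/(x^n-y^n)$, and a round reaches level $n$ with probability of order $x^{-n}$.

\cas
\emph{Upper bounds.}
On leaving level $k\ge1$, the synapse has a probability bounded below, uniformly in $k$, of not returning there during the round. In Model~I it is at least $\beta/\Sigma$. In Model~II, where $y=1$, it is at least $(\alpha\e^\mud/\Sigma)(1-1/x)$. If level $k$ is reached, the total time spent there is thus geometric, with parameter at least $c\,\e^{-k\mud}$.

Choose $n$ with $\e^{n\mud}\le t<\e^{(n+1)\mud}$. A round longer than $t+1$ either reaches level $n+1$, or spends more than $(1-\e^{-\mud/2})\e^{-(n-k)\mud/2}\,t$ steps at some level $1\le k\le n$. This has probability at most
\[
Cx^{-n}+C\sum_{k=1}^nx^{-k}\exp\big(-c'\e^{(n-k)\mud/2}\big)\lesssim x^{-n}\asymp t^{-a}.
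\]

Take as cycles the periods between visits to the state with weight $+1$ and level $0$. A cycle consists of $N$ rounds, where $N$ is a stopping time with an exponential tail, because each round changes the sign with probability at least $\beta/2$. The same is true of a dwell period in Model~I. If the total length exceeds $t$, then for some $i\le N$ the $i$th round is longer than $t/(2i^2)$. This has probability at most $Ct^{-a}\sum_ii^{2a}\P(N\ge i)\lesssim t^{-a}$.

\cas
\emph{Lower bounds.}
By symmetry, $\bar w=0$. Suppose that the first round reaches level $n$. The holding time $H$ in the first state visited at this level is geometric, with parameter at most $C\e^{-n\mud}$, and is independent of the rest of the cycle. Given the rest, $Y$ equals a constant plus or minus $H$. The conditional probability that $|Y|\le t$ is therefore at most $(2t+1)C\e^{-n\mud}$, and so is the probability that $H\le t$. Take the smallest $n$ for which this is at most $1/2$. We obtain $\P(|Y|>t)\gtrsim x^{-n}\gtrsim t^{-a}$. In Model~I, the first round lies within the first dwell period, whose tail thus obeys the same lower bound.

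\medskip
Finally, the dwell time of Model~I equals $1$ with probability $\beta/2$, and $2$ with probability at least $\gamma\beta\e^{-\mud}/4$.\qed

\section{Fluctuations of the integrated weight}

We prove~\eqref{moment}. Let $a'=\min(a,2)$ and $b=T^{1/a'}$, and recall that $1<p<a'$. Let $\tau_0$ be the waiting time from $0$ to the first start of a cycle, and $(\tau_i,Y_i)_{i\ge1}$ the data of the cycles which follow. Then
\[
|W_T|\le2\min(\tau_0,T)+2\max_{1\le i\le T}\tau_i+\max_{m\le T}\Big|\sum_{i=1}^mY_i\Big|.
\]

By stationarity, $\P(\tau_0>t)\lesssim t^{1-a'}$. The $p$th moment of the first term is thus $O(T^{p+1-a'})$, which is $O(b^p)$ because $p<a'$.

The tail bound~\eqref{turn} gives $T\,\E[\tau^p;\,\tau>b]\lesssim b^p$. The $p$th moment of the second term is therefore also $O(b^p)$.

By Doob's inequality, the $L^p$ norm of the third term is at most a constant times $\|\sum_{i\le T}Y_i\|_p$. Split each $Y_i$ according to whether $\tau_i>b$ or $\tau_i\le b$, and centre both parts. For independent centred variables and $1\le p\le2$, the inequality of von Bahr and Esseen~\cite{vbe} states that $\E|\sum X_i|^p\le2\sum\E|X_i|^p$. The sum of the large parts thus has $L^p$ norm $O(b)$. The sum of the small parts has variance at most $4T\,\E[\tau^2;\,\tau\le b]$. This is $O(T^{2/a})$ for $a<2$, $O(T\ln T)$ for $a=2$, and $O(T)$ for $a>2$. Adding these estimates gives~\eqref{moment}.\qed

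\end{document}
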